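# Tight Bounds for Data-driven Tuning of Cost-sensitive Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Nguyen (2026) bound the pseudo-dimension of hyperparameter tuning with piecewise polynomial objectives. For the cost-sensitive support vector machine (SVM) with $p$ costs, $d$ features, $n$ training points and $m$ validation points, they obtain $O(p(n+m)+pd^2(n+\log(d+m+2)))$. We determine how far this bound can be improved. First, for $p,d,n\ge2$ the pseudo-dimension is $\Theta(pd\log(1+n/d)+p\log m)$. For fixed $m$ and $n/d\to\infty$, it is $(1+o(1))\,p(d-1)\log_2(n/d)$. Second, we determine the minimax number of instances needed for tuning. For bounded losses and condition number at most $\kappa$, it is $\Theta(p\min\{d\log(1+n/d),\log\kappa\}/\epsilon^2)$ at constant confidence. This rate is independent of $m$, so no pseudo-dimension bound for the loss class can recover it. Finally, we show that the SVM attains their general training-loss bound when $n\ge d^2$. The main construction makes one SVM evaluate a deep composition of medians of affine functions.

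## 1 Introduction

Training an SVM requires choosing a price for margin violations. When classes or subpopulations differ in importance, each group receives its own price, and these prices are selected by validation.

*Data-driven algorithm design* (Gupta and Roughgarden 2020; Balcan 2020) treats this selection as a learning problem. The learner sees instances from an unknown distribution, each consisting of a training set and a validation set. It must return a cost vector $\alpha$ with nearly optimal expected validation loss. Guarantees are usually derived from the pseudo-dimension of the induced loss class.

Nguyen and Nguyen (2026) give such guarantees for general piecewise polynomial objectives and apply them to the cost-sensitive SVM in their Appendix E.2. Three questions remain. Their SVM bound has order at least $pd^2n+pm$ and comes with no lower bound. Their combinatorial lower bounds use discontinuous objectives built for the purpose, so convex learning problems might be simpler. Finally, a pseudo-dimension lower bound does not imply that any learner needs many instances, and they leave minimax lower bounds for validation tuning open. We answer all three questions for the SVM.

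**Contributions.**

- Theorem 4.1 shows that an SVM with $L+1$ features and $Lq+1$ points can evaluate a depth-$L$ composition of medians of $q$ affine functions. The input of the composition is the cost.
- Theorem 5.1 shows that the training loss has pseudo-dimension $\Theta(pd\log(1+n/d))$ for $p\ge2$ and $d\ge4$. Thus strong convexity does not improve the general dependence on the number of boundaries.
- Theorem 6.4 gives the order of the validation pseudo-dimension for all $p,d,n,m$. It also gives the leading constant when $n/d\to\infty$ and $m$ is small.
- Theorem 6.5 gives the minimax sample complexity, including its dependence on the feature norms. The lower bound holds for every tuning rule, already with one validation point.

**Technical overview.** A long regularization path does not suffice for a sample complexity lower bound. Different instances must oscillate at prescribed frequencies, with constant amplitude and bounded loss. Moreover, the weight of an SVM training point cannot be chosen independently of its margin hyperplane. We therefore place a small cluster of points near each coordinate axis. Optimality forces the median margin of each cluster to equal one *exactly*, so the layers do not disturb each other. For the minimax upper bound, we count the vertices of the set of attainable classifiers. This count controls the total influence of the validation points, however many there are.

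**Notations.** We write $[r]_+=\max\{r,0\}$ and $\log=\log_2$. The vectors $e_k$ are coordinate vectors, and $\mathbb I$ is the indicator. Constants in the stated bounds are universal.

### 1.1 Related Works

**Guarantees for data-driven tuning.** General bounds for piecewise polynomial objectives are due to Balcan, Nguyen, and Sharma (2025), Le, Nguyen, and Nguyen (2026), and Nguyen and Nguyen (2026). A tight pseudo-dimension bound is known for the ElasticNet (Balcan, Nguyen, and Sharma 2023). Sharma (2026) encodes Boolean choices in Lasso paths to prove hardness of tuning. We know of no earlier matching bounds for SVM costs. Our pseudo-dimension upper bounds follow the established approach of counting pieces of the solution map (Balcan et al. 2022; Le, Nguyen, and Nguyen 2026). The main novelty lies in the lower bounds and the minimax analysis.

**Solution paths and oscillating constructions.** The SVM path is piecewise linear (Hastie et al. 2004) and can have $\Omega(2^d)$ bends with $2d+2$ points (Gärtner, Jaggi, and Maria 2012). Our zigzags use alternating lines at nested scales, an idea that Rörig, Witte, and Ziegler (2009) used for zonotopes. Their blocks have geometrically decreasing weights, which the SVM does not let us choose. Iterated tent maps and bit extraction are standard for neural networks (Telgarsky 2016; Bartlett et al. 2019). Our entropy bound uses total sensitivity (Langberg and Schulman 2010) and the sampling argument of Dudley (1978).

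## 2 Preliminaries

### 2.1 Backgrounds on Learning Theory

A class $\{\ell_\alpha\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $\tau_i$, the vector $(\mathbb I(\ell_\alpha(x_i)\ge\tau_i))_i$ takes all $2^N$ values. The *pseudo-dimension* $\operatorname{Pdim}$ is the largest such $N$.

We use the following standard consequence of the entropy integral (van der Vaart and Wellner 1996, Theorem 2.14.1) and the bounded differences inequality.

**Theorem 2.1.** *Let $W\ge2$. Suppose a class of $[0,2]$-valued losses has $L_1(Q)$ covering number $(W/r)^{O(p)}$ at every radius $r\in(0,1]$, for every finitely supported distribution $Q$. Then empirical risk minimization (ERM) on $O((p\log W+\log(1/\delta))/\epsilon^2)$ instances has excess loss at most $\epsilon$ with probability at least $1-\delta$.*

### 2.2 Backgrounds on Sign Conditions

A *sign cell* of a finite family of functions is a nonempty set defined by prescribing all their signs in $\{-1,0,1\}$.

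**Lemma 2.2.**

1. *Any $n$ affine functions on $\mathbb R^d$ have at most $V(n,d):=\sum_{i=0}^d2^i\binom ni$ sign cells. Moreover, $V(n,d)\le3^n$, and $V(n,d)\le(2en/d)^d$ for $n\ge d\ge1$.*
2. *(Basu, Pollack, and Roy 2005.) The sign cells of $s\ge p$ polynomials of degree at most two on $\mathbb R^p$ have at most $(cs/p)^p$ connected components in total, for a universal $c$.*

Part 1 is the classical count from the recursion $V(n,d)=V(n-1,d)+2V(n-1,d-1)$. We abbreviate $V=V(n,d)$, so that $\log V=O(d\log(1+n/d))$.

## 3 Problem Settings

We use the model of Nguyen and Nguyen (2026), with labels multiplied into the features. An instance $x$ has training points $z_1,\dots,z_n\in\mathbb R^d$ with groups $c_j\in\{1,\dots,p\}$, and validation points $z'_1,\dots,z'_m\in\mathbb R^d$. For $\alpha\in\mathcal A=[\underline C,\overline C]^p$, the objectives are
$$f_x(\alpha,w)=\frac\lambda2\|w\|^2+\frac1n\sum_{j=1}^n\alpha_{c_j}[1-z_j\cdot w]_+,\qquad g_x(w)=\frac1m\sum_{k=1}^m[1-z'_k\cdot w]_+ .$$
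We assume $\lambda>0$ and $\overline C\ge2\underline C>0$. Their box constraint on $w$ can be chosen inactive, so we omit it. Let $w_x(\alpha)$ be the unique minimizer of $f_x(\alpha,\cdot)$. The classes $\mathcal L_{\rm tr}$ and $\mathcal L_{\rm val}$ consist of the functions $x\mapsto f_x(\alpha,w_x(\alpha))$ and $\ell_\alpha(x)=g_x(w_x(\alpha))$, respectively.

The *condition number* of $x$ is $\overline CR^2/\lambda$, where $R$ is the largest norm of a training or validation point.

**Normalization.** Put $t=2\alpha/\overline C$. It ranges over a box $\mathcal T=[t_0,2]^p$ containing $[1,2]^p$. Rescaling the features and $w$ turns $f_x$ into a fixed multiple of
$$F(t,w)=\tfrac12\|w\|^2+\sum_jt_{c_j}[1-z_j\cdot w]_+ .$$
We call $z_j\cdot w$ the *margin* of $z_j$. A vector $w$ is the minimizer $w(t)$ if and only if
$$w=\sum_j\beta_jz_j,\qquad 0\le\beta_j\le t_{c_j},\qquad \beta_j=\begin{cases}t_{c_j}&\text{if }z_j\cdot w<1,\\0&\text{if }z_j\cdot w>1,\end{cases}\tag{1}$$
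for some multipliers $\beta_j$.

**Padding.** Our validation constructions are normalized and may use only $n'\le n$ training points. Suppose all their points have norm at most $\widetilde R$. Repeat each training point $\nu=\lfloor n/n'\rfloor$ times, pad with zero training points and zero features, and multiply all points by $(2\lambda n/(\nu\overline C))^{1/2}$. The result is an instance of the original problem with the same validation loss, and
$$\text{its condition number is at most }4n'\widetilde R^2.\tag{2}$$
A single validation point is repeated $m$ times.

**Using several costs.** If $N$ instances involving only $k$ groups are shattered, then their copies on disjoint sets of groups form $\lfloor p/k\rfloor N$ shattered instances.

## 4 A Lower-bound Framework via Median Chains

Let $q\ge3$ be odd. A *$q$-median* is a function $u\mapsto\operatorname{median}_{1\le j\le q}(a_ju+b_j)$ with $|a_j|,|b_j|\le q$.

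**Theorem 4.1 (Median chains).** *Let $M_1,\dots,M_L$ be $q$-medians and let $\xi\in(0,1]$. Put*
$$\rho=\frac1{4q},\qquad s=\sqrt{2/q},\qquad\gamma=\rho^2\xi\,(256q^4)^{-L}.$$
*There is a normalized one-group training set of $Lq+1$ points of norm at most one, with coordinates $0,\dots,L$, such that*
$$\left|\frac{s\,w_L(1+\rho u)-1}{\gamma}-M_L\circ\dots\circ M_1(u)\right|\le\xi\qquad\text{for all }u\in[0,1].$$
*Only $q$ of the points have a nonzero last coordinate, and these coordinates lie in $(0,2s]$.*

*Proof sketch.* Each line of $M_k$ becomes a point near $se_k$. If most of these points had margin below one, (1) would push all their margins above one, and conversely. Hence their median margin is one. Appendix B gives the detailed proof.

We apply the theorem to the triangle waves $Z_\omega(u)=\operatorname{dist}(\omega u,2\mathbb Z)$.

**Proposition 4.2.**

1. *For $0<\omega\le q^L$, the wave $Z_\omega$ agrees on $[0,1]$ with a composition of $L$ $q$-medians.*
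2. *For any $I_0,\dots,I_{N-1}\in\{(0,\frac12),(\frac12,1)\}$, some $u\in(0,1)$ satisfies $Z_{2^i}(u)\in I_i$ for all $i$.*
3. *For any $I_0,\dots,I_{N-1}\in\{[0,\frac14],[\frac34,1]\}$, some $u\in[0,1]$ satisfies $Z_{4^i}(u)\in I_i$ for all $i$.*

## 5 Tuning via Training Objective

**Theorem 5.1.** *For $p\ge2$, $d\ge4$ and $n\ge1$,*
$$\operatorname{Pdim}(\mathcal L_{\rm tr})=\Theta(pd\log(1+n/d)).$$

*Proof sketch.* All instances share a training set that computes iterates of a triangle wave. One further cluster adds a small signed perturbation to the optimal value. A second cost cancels the shared part of the value. See Appendix C for both bounds.

**Remark (Comparison to prior work).** The SVM objective has $n$ affine boundaries and at most $V$ quadratic pieces. Theorem 5.1 of Nguyen and Nguyen (2026) therefore gives $O(pd\log(n+d))$, which we attain for $n\ge d^2$. Their Lemma 5.3 reaches the same order as our theorem with a discontinuous objective. Ours is continuous, strongly convex in $w$, and affine in $\alpha$.

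**Remark (Shattering and learning).** The training loss is nondecreasing in every cost, so $(\underline C,\dots,\underline C)$ is optimal for every distribution. A class can thus saturate the general pseudo-dimension bound and require no data to tune. This is why Section 6.3 needs a separate argument.

## 6 Tuning via Validation Objective

Define
$$D=1+(d-1)\log(1+n/d)+\mathbb I(\min\{p,d,n\}\ge2)\log m .$$
The proofs for Sections 6.1 and 6.2 are in Appendix D.

### 6.1 Upper Bound

**Theorem 6.1.** *We have $\operatorname{Pdim}(\mathcal L_{\rm val})=O(pD)$. Moreover, with $\Lambda=\log V(n,d-1)+m$,*
$$\operatorname{Pdim}(\mathcal L_{\rm val})\le p\bigl(\Lambda+O(\log(2+\Lambda))\bigr).$$

The dimension drops to $d-1$ because only sign cells that meet a level set of $g_x$ matter.

### 6.2 Lower Bound

**Lemma 6.2 (Dependence on $n$ and $d$).** *If $q\ge3$ is odd, $1\le L\le d-1$ and $Lq+1\le n$, then $\operatorname{Pdim}(\mathcal L_{\rm val})\ge pL\log q$.*

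**Lemma 6.3 (Dependence on $m$).** *If $p,d,n\ge2$, then $\operatorname{Pdim}(\mathcal L_{\rm val})\ge\lfloor p/2\rfloor\log m$. The shattered instances have losses in $[0,1]$ and condition number at most $32$.*

These lemmas match Theorem 6.1.

**Theorem 6.4 (Tightness).** *For all $p,d,n,m\ge1$, we have $\operatorname{Pdim}(\mathcal L_{\rm val})=\Theta(pD)$. If $d\ge2$, $n/d\to\infty$ and $m=o(d\log(n/d))$, then, uniformly in $p$,*
$$\operatorname{Pdim}(\mathcal L_{\rm val})=(1+o(1))\,p(d-1)\log(n/d).$$

**Remark (Comparison to prior work).** The terms $pd^2n$ and $pm$ of Nguyen and Nguyen (2026) become $pd\log(1+n/d)$ and $p\log m$. Part of their gap comes from bounding the number of pieces by $3^n$. Even with $V$ in its place, their Theorem 6.1 contains the term $pd^2\log V$, whereas $O(p\log V)$ suffices.

### 6.3 Minimax Sample Complexity

Let $\mathcal X_\kappa$ be the set of instances with condition number at most $\kappa$ and with $\ell_\alpha(x)\le2$ for all $\alpha\in\mathcal A$. We allow $\kappa=\infty$. Let $N^*(\epsilon,\delta)$ be the least sample size for which some possibly randomized rule returns $\hat\alpha\in\mathcal A$ satisfying
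$$\mathbb E_{x\sim\mathcal D}\,\ell_{\hat\alpha}(x)\le\inf_{\alpha\in\mathcal A}\mathbb E_{x\sim\mathcal D}\,\ell_\alpha(x)+\epsilon$$
with probability at least $1-\delta$, for every distribution $\mathcal D$ on $\mathcal X_\kappa$.

**Theorem 6.5.** *There is a universal $\kappa_0\ge32$ such that, for $p,m\ge1$, $d\ge3$, $n\ge36$, $\kappa\ge\kappa_0$ and $\epsilon,\delta\in(0,1/50]$,*
$$N^*(\epsilon,\delta)=\Theta\!\left(\frac{p\min\{d\log(1+n/d),\ \log\kappa\}+\log(1/\delta)}{\epsilon^2}\right).$$
*ERM attains this rate.*

*Proof sketch.* For the upper bound, the attainable classifiers form a union of polytopes with at most $V^4$ vertices in total. This reduces the covering problem to a single hinge term. For the lower bound, we amplify the output of a median chain to constant size. Two extra training points keep the loss bounded at every cost. See Appendix E.

**Remark (Limit of the pseudo-dimension method).** For $p\ge2$, Lemma 6.3 shows that the pseudo-dimension on $\mathcal X_\kappa$ tends to infinity with $m$, while $N^*$ stays bounded. The theorem also shows that the large feature norms in our hardest instances are necessary, up to a constant factor in $\log\kappa$.

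## 7 Applications

**Corollary 7.1 (Kernel SVM).** *Suppose the points may be arbitrary vectors in an infinite-dimensional Hilbert space. Then $\operatorname{Pdim}(\mathcal L_{\rm val})=\Theta(p(n+\log m))$ for $p,n\ge2$. Theorem 6.5 holds with $n$ in place of $d\log(1+n/d)$.*

*Proof.* By (1), $w$ lies in the span of the training points. Projecting the validation points onto this span leaves the loss unchanged. The possible loss functions are therefore exactly those for $d=n$. ∎

**Corollary 7.2 (Misclassification loss).** *For $d\ge3$ and $n\ge36$, the functions $x\mapsto\mathbb I(z'_1\cdot w_x(\alpha)\le0)$ form a class of VC dimension $\Theta(pd\log(1+n/d))$.*

*Proof.* The upper bound follows from Lemmas A.3 and A.4. For the lower bound, use the instances of Appendix E.2 with $\kappa=\infty$ and validation point $z^+-z^-$. Its margin is $h(w)$, which realizes all sign patterns by (6) and Proposition 4.2(3). ∎

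## 8 Conclusion and Future Work

We determined the pseudo-dimension and the minimax sample complexity of tuning SVM costs by validation. The two differ in their dependence on the validation size. Our minimax theorem concerns the SVM and does not determine the rate for all piecewise polynomial bi-level problems. We also leave open the leading constant of the pseudo-dimension when $d$ is a small fixed fraction of $n$.

## A Supporting Lemmas

Fix an instance. Let $C_\sigma$ be the sign cells of the functions $1-z_j\cdot w$. There are at most $V$ of them. Let $P_\sigma$ be the set of $t\in\mathcal T$ for which some $\beta$ satisfies
$$\sum_j\beta_jz_j\in\overline{C_\sigma},\qquad0\le\beta_j\le t_{c_j},\qquad\beta_j=t_{c_j}\text{ if }\sigma_j=1,\qquad\beta_j=0\text{ if }\sigma_j=-1.\tag{3}$$

**Lemma A.1.** *The sets $P_\sigma$ are polytopes covering $\mathcal T$. On $P_\sigma$, the solution $w(t)$ agrees with an affine map $w_\sigma(t)$.*

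*Proof.* The sets cover $\mathcal T$ by (1). Conversely, (3) implies (1). The pairs $(t,\beta)$ satisfying (3) form a polytope. Its image under $(t,\beta)\mapsto(t,\sum_j\beta_jz_j)$ is the graph of $w$ over $P_\sigma$. A map with a convex graph is affine. ∎

**Lemma A.2 (Gluing).** *Let $C\subseteq\mathcal T$ be connected. A function that is constant on each $C\cap P_\sigma$ is constant on $C$.*

*Proof.* Its level sets partition $C$ into finitely many relatively closed sets. ∎

**Lemma A.3.** *Consider $J\ge p$ tests $\mathbb I(a_i(w_{x_i}(t))\ge0)$, where each $a_i$ is affine. They have at most $(2eJV/p)^p$ joint outcomes on $\mathcal T$.*

*Proof.* Take the at most $JV$ affine functions $a_i\circ w_\sigma$, where $\sigma$ ranges over the cells of $x_i$. Their sign cells in $\mathcal T$ are convex, and each test is constant on each of them by Lemma A.2. Apply Lemma 2.2. ∎

**Lemma A.4.** *Let $N\ge p$ and $A\ge1$, and let $c,k$ be constants. If $2^N\le(cNA/p)^{kp}$, then $N=O(p\log(2A))$. If $k=1$, then $N\le p(\log A+O(\log\log(4A)))$.*

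*Proof.* The ratio $u=N/p$ satisfies $u\le k\log A+k\log(cu)$. This gives $u=O(\log(2A))$. Substituting this bound on the right gives the second claim. ∎

## B Omitted Proofs for Section 4

### Proof of Theorem 4.1

**Step 1: The points.** Put $\eta=1/(256q^3)$ and $\zeta=\xi q^{-L}$. Let $\eta_1=\rho\zeta\eta$, and $\eta_k=\eta$ for $k\ge2$. Let $\gamma_0=\rho$ and $\gamma_k=\eta_k\gamma_{k-1}$, so that $\gamma_L=\gamma$. With $s_0=2$ and $s_k=s<1$ for $k\ge1$, define
$$u_k=(s_kw_k-1)/\gamma_k .$$
The first training point is $z_0=e_0/2$. For each line $au+b$ of $M_k$, cluster $k$ contains the point
$$z=\frac{se_k-\eta_kas_{k-1}e_{k-1}}{1-\eta_ka+\gamma_kb}.$$
The denominator differs from one by at most $2q\eta_k\le\frac12$. Direct calculation gives
$$z\cdot w-1=\frac{\gamma_k(u_k-au_{k-1}-b)}{1-\eta_ka+\gamma_kb},\qquad\|z-se_k\|_1\le8q\eta_k.\tag{4}$$
The assertions about norms and last coordinates follow.

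**Step 2: The margins.** Let $t=1+\rho u$ with $u\in[0,1]$, and take $w,\beta$ from (1). All multipliers are at most $2$. Let $B_k$ be their sum over cluster $k$. For $k\ge1$, only clusters $k$ and $k+1$ involve coordinate $k$. Hence (4) gives
$$|w_k-sB_k|\le32q^2\eta,\qquad|w_0-\beta_0/2|\le16q^2\eta_1 .$$
In particular $\|w\|_\infty\le3q$. Every point $z$ of cluster $k$ therefore satisfies
$$|z\cdot w-2B_k/q|\le32q^2\eta+24q^2\eta<\frac1{4q}.\tag{5}$$

**Step 3: Each layer is exact.** Suppose at least $(q+1)/2$ points of cluster $k$ have margin below one. Then $2B_k/q\ge1+1/q$. By (5), all margins in the cluster exceed one, a contradiction.

Suppose instead that at least $(q+1)/2$ have margin above one. Then $2B_k/q\le(1-1/q)(1+\rho)\le1-3/(4q)$. By (5), all margins in the cluster are below one, again a contradiction.

Thus the median margin is one. By (4), this means $u_k=M_k(u_{k-1})$.

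**Step 4: The input.** The margin of $z_0$ is $w_0/2<1$, so $\beta_0=t$. Consequently $|u_0-u|\le32q^2\eta_1/\rho\le\zeta$. Each $M_k$ is $q$-Lipschitz on $\mathbb R$, so the error in $u_L$ is at most $q^L\zeta=\xi$. ∎

### Proof of Proposition 4.2

For $0<K\le q$, consider the lines
$$\psi_i(u)=\tfrac12+(-1)^i\left(Ku-i-\tfrac12\right),\qquad0\le i<q.$$
Their coefficients are at most $q$ in absolute value. If $Ku\in[j,j+1]$ with $0\le j<q$, then $\psi_j(u)=Z_K(u)\in[0,1]$. The other $q-1$ values, listed by increasing index, alternate between being at least $1$ and at most $0$. So the median is $Z_K(u)$.

For every positive integer $k$, we have $Z_k\circ Z_K=Z_{kK}$. Taking $K=\omega/q^{L-1}$ in the first layer and $K=q$ in the others proves part 1.

The map $Z_2$ sends each interval in part 2 onto $(0,1)$, and $Z_4$ sends each interval in part 3 onto $[0,1]$. Start from a point of $I_{N-1}$ and choose successive preimages in $I_{N-2},\dots,I_0$. ∎

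## C Omitted Proofs for Section 5

**Upper bound.** On $P_\sigma$, the optimal value equals
$$\tfrac12\|w_\sigma(t)\|^2+\sum_{j:\sigma_j=1}t_{c_j}(1-z_j\cdot w_\sigma(t)),$$
a polynomial of degree at most two. Suppose $N\ge p$ instances are shattered. Subtract the thresholds from their at most $NV$ polynomials, and add the $2p$ affine functions defining $\mathcal T$. By Lemma A.2, the labels are constant on each connected component of a sign cell in $\mathcal T$. Lemmas 2.2(2) and A.4 give $N=O(p\log V)$.

**Lower bound.** The single point $e_0/2$ has solution $w_0=t/2$ and value $v_0(t)=t-t^2/8$, which is strictly increasing on $[1,2]$. This gives $\operatorname{Pdim}\ge p$ and settles $n\le5$.

For $n\ge6$, put $L=\min\{\lfloor(d-2)/2\rfloor,\lfloor(n-2)/4\rfloor\}$. Let $q=2^B\ge2$ be the largest power of two with $2Lq+2\le n$. Then $LB=\Omega(d\log(1+n/d))$. It suffices to shatter $LB$ instances with two groups.

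**Step 1: Adding a maximum.** Take a one-group training set with solution $w(t)$ and value $v(t)$, where $t\in[1,2]$. Let $\varphi(w)=\max_{j\le q}(a_j\cdot w+b_j)$. Add a new coordinate and the $q$ points
$$(\sqrt2\,e_{\rm new}-\eta a_j)/(1+\eta b_j),$$
where $\eta>0$ is small. Comparison with the zero vector shows that the minimizer lies in a ball independent of $\eta$.

For $w$ in this ball, the best new coordinate is $w_{\rm new}=(1+\eta\varphi(w))/\sqrt2$. Indeed, at this value the right derivative is positive, and the left derivative is at most $1/\sqrt2-\sqrt2+O(\eta)<0$. The remaining objective is $F(t,w)+(1+\eta\varphi(w))^2/4$.

By strong convexity, as $\eta\to0$ the old coordinates tend to $w(t)$. The affine function $(\sqrt2w_{\rm new}-1)/\eta$ of the new solution therefore tends to $\varphi(w(t))$, and the new optimal value is
$$v(t)+\tfrac14+\tfrac\eta2\varphi(w(t))+o(\eta).$$

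**Step 2: A shared training set.** By Proposition 4.2(2), there is a finite $U\subset(0,1)$ on which the functions $Z_{2^i}-\frac12$, for $0\le i<LB$, are nonzero and realize all sign patterns.

Let $\chi(u)=\sum_{j=1}^{q-1}[u-j/q]_+$, a maximum of $q$ affine functions. If $K$ divides $q$, then $Z_K+2q\chi$ is convex on $[0,1]$ with at most $q$ affine pieces. Hence $Z_K(u)$ is a maximum of $q$ affine functions of the pair $(u,\chi(u))$.

Write $u_k=Z_{q^k}(u)$. Start with the point $e_0/2$, for which $2w_0-1=u$ at $t=1+u$. Apply Step 1 successively to
$$\chi(u_0),\ u_1,\ \chi(u_1),\ \dots,\ u_{L-1},\ \chi(u_{L-1}),$$
choosing each $\eta$ small enough after the preceding ones. Since $U$ is finite, we can achieve both of the following on $U$ to any prescribed accuracy:

- every $u_k$ and $\chi(u_k)$, for $k<L$, is approximated by an affine function of $w(1+u)$;
- the value $v(1+u)$ is approximated by $v_0(1+u)$ plus a constant.

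In particular, we can make the oscillation of $v(1+u)$ on $U$ smaller than $v_0(2)-v_0(1)$.

**Step 3: Reading a bit.** Write $i=kB+b$ with $0\le b<B$, so that $Z_{2^i}(u)=Z_{2^b}(u_k)$. By Step 2, some maximum $\varphi_i$ of $q$ affine functions of $w(1+u)$ has the sign of $Z_{2^i}(u)-\frac12$ on $U$. Apply Step 1 to $\varphi_i$ with small $\eta$. The resulting value $v^{(i)}$ satisfies
$$\operatorname{sign}\left(v^{(i)}(1+u)-v(1+u)-\tfrac14\right)=\operatorname{sign}\left(Z_{2^i}(u)-\tfrac12\right),\qquad u\in U.$$

**Step 4: Cancelling the shared value.** In a second group, add the point $e_{\rm new}/2$ on one more coordinate. We have used $2Lq+2$ points and $2L+2$ coordinates. Put all zero padding points in the second group too.

This group adds the same continuous function $\bar v(t_2)$ to every value, and $\bar v(2)-\bar v(1)\ge v_0(2)-v_0(1)$. So there is a single $\tau$ such that each $u\in U$ has some $t_2\in[1,2]$ with $v(1+u)+\frac14+\bar v(t_2)=\tau$. By Step 3, the parameters $(1+u,t_2)$ shatter the instances at threshold $\tau$. ∎

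## D Omitted Proofs for Sections 6.1 and 6.2

### Proof of Theorem 6.1

Suppose $N\ge p$ instances are shattered. Below, $\tau$ denotes the threshold of the instance under discussion.

**General case.** Partition $\mathcal T$ by the signs of the at most $NmV$ affine functions $1-z'_k\cdot w_\sigma(t)$. On each cell, every function $g_x(w_\sigma(t))-\tau$ is affine. Refine the cell by these at most $NV$ functions. By Lemma A.2, all labels are constant on each refined cell. Hence $2^N\le(2eNmV/p)^{2p}$, and Lemma A.4 gives $N=O(p\log(mV))$.

**Case $p=1$ or $n=1$.** The loss of an instance depends on one coordinate of $t$. It is convex on each of at most $V$ intervals covering the range of that coordinate. Its label is therefore determined by comparisons with at most $2V$ numbers. Lemmas 2.2 and A.4 give $N=O(p\log V)$.

**Case $d=1$.** The set $\{g_x<\tau\}$ is an open interval $(a,b)$, possibly empty or unbounded. We have $w(t)\le a$ exactly when the right derivative of $F(t,\cdot)$ at $a$ is nonnegative. Likewise, $w(t)\ge b$ exactly when the left derivative at $b$ is nonpositive. Both derivatives are affine in $t$, so $N=O(p)$.

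Together, these cases give $N=O(pD)$.

**The refined bound.** Write $g_x=\max_{I\subseteq\{1,\dots,m\}}g_I$, where $g_I(w)=\frac1m\sum_{k\in I}(1-z'_k\cdot w)$. Each image $g_I(C_\sigma)$ is a point or an open interval. Shattering needs only finitely many parameters, so we may lower $\tau$ slightly to avoid all these points and endpoints.

If $\tau\notin g_I(C_\sigma)$, then $g_I-\tau$ has constant sign on $\overline{C_\sigma}$, so $g_I(w(t))-\tau$ has constant sign on $P_\sigma$. Every other cell meets the hyperplane $g_I=\tau$, and there are at most $V(n,d-1)$ such cells. For each of them, record the affine function $g_I(w_\sigma(t))-\tau$.

We have recorded at most $N2^\Lambda$ functions. On each of their sign cells in $\mathcal T$, Lemma A.2 shows that every $g_I(w(t))-\tau$ has constant sign. Thus $2^N\le(2eN2^\Lambda/p)^p$, and Lemma A.4 applies. ∎

### Proof of Lemma 6.2

Let $N=\lfloor L\log q\rfloor+1$. For $0\le i<N$, apply Theorem 4.1 to $Z_{2^i}$ and use the validation point $se_L/2$. At $t=1+\rho u$, the loss is $(1-\gamma u_L)/2$, where $|u_L-Z_{2^i}(u)|\le\xi$.

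Choose $2^N$ inputs as in Proposition 4.2(2). Take $\xi$ smaller than all their gaps $|Z_{2^i}(u)-\frac12|$. The instances are then shattered at threshold $(1-\gamma/2)/2$. Repeat for each of the $p$ groups. ∎

### Proof of Lemma 6.3

Use the training points $e_1/2$ and $e_2/2$, in groups 1 and 2. Then $w(t)=(t_1,t_2)/2$. Let $N=\lfloor\log m\rfloor+1$, and choose distinct $u_a\in[1,2]$ for $a\in\{0,1\}^N$. Put
$$t^a=(u_a,2/u_a),\qquad z'_a=(1-\eta)(1/u_a,\,u_a/2).$$
Then
$$z'_a\cdot w(t^b)=\frac{1-\eta}2\left(\frac{u_b}{u_a}+\frac{u_a}{u_b}\right).$$
This equals $1-\eta$ if $a=b$. For small $\eta>0$, it exceeds one whenever $a\ne b$.

Instance $i$ uses the $2^{N-1}\le m$ validation points with $a_i=1$, repeated as necessary. Its loss at $t^b$ is at least $\eta/m$ if $b_i=1$, and zero otherwise. So the instances are shattered. All margins are positive and all norms are at most $2$, which gives the remaining claims by (2). Repeat on $\lfloor p/2\rfloor$ pairs of groups. ∎

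### Proof of Theorem 6.4

The instance with training and validation point $e_1/2$ has loss $1-t/4$, so $\operatorname{Pdim}\ge p$. This covers the first two terms of $D$ when $d=1$ or $n\le3$.

Otherwise, apply Lemma 6.2 with $L=\min\{d-1,\lfloor(n-1)/3\rfloor\}$ and the largest odd $q\le(n-1)/L$. If $L=d-1$, then $\log q=\Omega(\log(1+n/d))$. If not, then $L=\Omega(n)$. In both cases $L\log q=\Omega(d\log(1+n/d))$. Lemma 6.3 supplies the last term of $D$, and Theorem 6.1 gives the matching upper bound.

When $n/d\to\infty$, we have $L=d-1$ and $\log q\ge\log(n/d)-O(1)$. Also $\log V(n,d-1)\le(d-1)(\log(n/d)+O(1))$. The second bound of Theorem 6.1 completes the proof. ∎

## E Proof of Theorem 6.5

### E.1 Upper Bound

We verify the hypothesis of Theorem 2.1 with $W=\kappa$ and with $W=V$.

**Step 1: The condition number.** The function $f_x(\alpha,\cdot)$ is $\lambda$-strongly convex, and $f_x(\alpha,\cdot)-f_x(\alpha',\cdot)$ is $R\|\alpha-\alpha'\|_\infty$-Lipschitz. Adding the strong convexity inequalities at the two minimizers gives
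$$\|w_x(\alpha)-w_x(\alpha')\|\le R\|\alpha-\alpha'\|_\infty/\lambda.$$
Hence $|\ell_\alpha(x)-\ell_{\alpha'}(x)|\le\kappa\|\alpha-\alpha'\|_\infty/\overline C$. A grid gives a cover of radius $r$ and size at most $(1+\kappa/r)^p$.

**Step 2: Counting vertices.** Fix an instance. For each of its at most $n$ nonempty groups $i$, define
$$Y_{\sigma,i}=\sum_{c_j=i,\ \sigma_j=1}z_j+\sum_{c_j=i,\ \sigma_j=0}[0,1]z_j.$$
Let $Y_\sigma$ be the Minkowski sum of the polytopes $\{ay:a\in[t_0,2],\,y\in Y_{\sigma,i}\}$. By (3), we have $w(P_\sigma)=\overline{C_\sigma}\cap Y_\sigma$.

The face of $Y_\sigma$ maximizing a direction $v$ is determined by the signs of $v\cdot z_j$ and the signs of $\max_{y\in Y_{\sigma,i}}v\cdot y$. Once the first signs are fixed, these maxima are linear in $v$. Thus $Y_\sigma$ has at most $V^2$ nonempty faces. The polyhedron $\overline{C_\sigma}$ has at most $V$, since each is the closure of a sign cell.

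A vertex of the intersection is the only common point of the two minimal faces containing it. Otherwise a segment through the vertex would lie in both faces. So $w(P_\sigma)$ has at most $V^3$ vertices, and all these polytopes together have at most $V^4$.

**Step 3: Total sensitivity.** Let $h_k(t)=[1-z'_k\cdot w(t)]_+$ and $H_k=\max_{\mathcal T}h_k$. By convexity, each maximum is attained at one of the vertices in Step 2. Every such vertex is an attainable classifier, so $g_x\le2$ there. Therefore
$$\frac1m\sum_kH_k\le E:=2V^4 .$$

**Step 4: Packing.** Given $Q$, form a random test as follows. Draw $x\sim Q$, select $k$ with probability $H_k/(mE)$, and draw $\tau$ uniformly from $(0,H_k]$. The test is $\mathbb I(1-z'_k\cdot w(t)\ge\tau)$. With the remaining probability, use a constant test. Two parameters $t,t'$ receive different outcomes with probability
$$\frac1E\,\mathbb E_{x\sim Q}\,\frac1m\sum_k|h_k(t)-h_k(t')|\ \ge\ \frac1E\|\ell_t-\ell_{t'}\|_{L_1(Q)} .$$

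Suppose $K\ge2$ losses are pairwise at distance at least $r$. By a union bound, some $J=\lceil(2E/r)\ln K\rceil+p$ tests distinguish all of them. Lemma A.3 gives $K\le(2eJV/p)^p$. With $u=(\ln K)/p$, this implies
$$e^u\le4eV(Eu/r+1),$$
so $u=O(\log(V/r))$. A maximal packing is a cover, of size $(V/r)^{O(p)}$. ∎

### E.2 Lower Bound

**Step 1: Amplifying the output.** Fix $L\ge1$, an odd $q\ge3$, and $\omega=4^i\le q^L$ with $i\ge0$. Apply Theorem 4.1 to $Z_\omega$ with $\xi=1/12$. Add a coordinate $*$ and $10q$ copies of the point $e_*/\sqrt{10q}$. Define linear functions $\iota,h$ and vectors $z^\pm$ by
$$\iota(w)=\frac{w_*}{\sqrt{10q}},\qquad h(w)=\frac{sw_L-\iota(w)}\gamma-\frac{\iota(w)}2,\qquad z^\pm\cdot w=\frac{\iota(w)\pm h(w)}2 .$$
At $t=1+\rho u$ with $u\in[0,1]$, the solution satisfies
$$\iota(w)=1,\qquad\left|h(w)-\left(Z_\omega(u)-\tfrac12\right)\right|\le\tfrac1{12}.\tag{6}$$
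In particular, $z^\pm\cdot w\in[\frac5{24},\frac{19}{24}]$.

Put $n'=(L+10)q+3$ and add the two *guard* points $n'z^+$ and $n'z^-$. There are now $n'$ training points, all in one group. At the solutions just described, both guards have margin above one. By (1), they leave those solutions unchanged, so (6) still holds.

Let $x^+$ and $x^-$ share this training set, with validation points $z^+$ and $z^-$. Write $\ell^\pm$ for their losses.

**Step 2: Control at every cost.** We claim that, for all $t\in(0,2]$,
$$\ell^\pm\le2,\qquad\ell^++\ell^-\ge1.\tag{7}$$
First, $t[1-n'z^\pm\cdot w]_+\le F(t,w)\le F(t,0)=tn'$. Hence $z^\pm\cdot w\ge-1$, which gives the first inequality.

Since $\ell^++\ell^-\ge2-\iota(w)$, it remains to show $\iota(w)\le1$. Suppose otherwise. Then the $10q$ added points have zero multipliers. Take the inner product of $w=\sum_j\beta_jz_j$ with $w_Le_L+w_*e_*$. Each guard is supported on these two coordinates, so it contributes its multiplier times its margin, which is at most $2$. The last cluster contributes at most $4qs|w_L|=4\sqrt{2q}\,|w_L|$. No other point contributes. Thus
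$$w_*^2\le4+4\sqrt{2q}\,|w_L|-w_L^2\le4+8q\le10q,$$
contradicting $\iota(w)>1$. This proves (7).

**Step 3: Choosing $L$ and $q$.** All points have norm at most $2n'/\gamma$. By (2), the condition number is at most $q^{c_0L}$ for a universal $c_0\ge4$. Set $\kappa_0=3^{c_0}$. The instances lie in $\mathcal X_\kappa$ provided that
$$L+2\le d,\qquad(L+10)q+3\le n,\qquad q^{c_0L}\le\kappa.$$
Start with $L=\min\{d-2,\lfloor(n-33)/3\rfloor\}$ and the largest odd $q\le(n-3)/(L+10)$. The first two conditions hold, and $L\log q=\Omega(d\log(1+n/d))$.

While the third condition fails, decrease $q$ by two, or decrease $L$ by one if $q=3$. Each step reduces $L\log q$ by a factor of at most two. The process stops no later than $(L,q)=(1,3)$.

Using every frequency $4^i\le q^L$ in each of the $p$ groups, we obtain pairs $(x_a^+,x_a^-)$, $1\le a\le P$, with
$$P\ge\tfrac12pL\log q=\Omega\bigl(p\min\{d\log(1+n/d),\log\kappa\}\bigr).$$
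By (6) and Proposition 4.2(3), every $\theta\in\{-1,1\}^P$ has a cost vector at which
$$\ell_a^++\ell_a^-=1,\qquad\theta_a(\ell_a^--\ell_a^+)\ge\tfrac16\qquad\text{for all }a.\tag{8}$$

**Step 4: Reduction to testing.** We follow Assouad's method; see Tsybakov (2009, Chapter 2), also for the two divergence inequalities below. Put $\Delta=25\epsilon\le\frac12$. The distribution $\mathcal D_\theta$ selects $a$ uniformly and returns $x_a^\pm$ with probability $(1\pm\theta_a\Delta)/2$. Define
$$G_\theta(\alpha)=\frac1P\sum_a\theta_a(\ell_a^--\ell_a^+)\in[-2,2].$$
By (7), every $\alpha$ has expected loss at least $\frac12-\frac\Delta2G_\theta(\alpha)$. By (8), the optimum is at most $\frac12-\frac\Delta{12}$. Excess loss at most $\epsilon$ therefore forces $G_\theta(\hat\alpha)\ge\frac16-\frac2{25}>\frac1{12}$.

Consider a rule that succeeds with $N$ instances. For every $\theta$,
$$\mathbb E\,G_\theta(\hat\alpha)\ge\frac{1-\delta}{12}-2\delta\ge\frac1{24}.$$
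If $\theta$ and $\theta'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_\theta\,\|\,\mathcal D_{\theta'})=\frac\Delta P\ln\frac{1+\Delta}{1-\Delta}\le\frac{4\Delta^2}P.$$
By Pinsker's inequality, their sample distributions have total variation distance at most $\Delta\sqrt{2N/P}$. Now average over uniform $\theta$. In the $a$-th term of $G_\theta$, pair each $\theta$ with its flip at $a$. This bounds the average of $\mathbb E\,G_\theta(\hat\alpha)$ by $2\Delta\sqrt{2N/P}$. Hence $N=\Omega(P/\epsilon^2)$.

Finally, $G_{-\theta}=-G_\theta$. The sign of $G_\theta(\hat\alpha)$ thus distinguishes $\mathcal D_\theta$ from $\mathcal D_{-\theta}$ with both error probabilities at most $\delta$. Their divergence is at most $4\Delta^2$, so the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4N\Delta^2}$. Hence $N=\Omega(\log(1/\delta)/\epsilon^2)$. The two bounds together prove the theorem. ∎
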